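# Minimax rate of gradient-free price learning in strongly convex distributed resource allocation

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper determines how accurately $n$ agents can learn the price (the Lagrange multiplier) of a resource allocation problem when each measures $k$ noisy values of its own cost. The dimension is fixed, the price is nondegenerate, $k$ is large, and $\log n\leqslant k^{1/3}$. For strongly convex costs with Lipschitz gradients, the minimax root mean square error has order $k^{-1/4}(\log n)^{-3/4}$. A center that divides the same $nk$ measurements freely among the agents attains $(nk)^{-1/4}$. The optimal speedup from $n$ agents working in parallel is therefore of order $(\log n)^3$ rather than $n$. The lower bound allows perfect communication. The upper bound is attained over a random network with noisy links and a known spanning tree, once $k$ exceeds an explicit communication time. We also obtain the exact order for every Hölder smoothness $s\geqslant2$ under convex local constraints. Without local constraints, the speedup is $\min\{n,k^{s-2}\}$ up to powers of $\log n$.

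**Keywords** resource allocation, distributed algorithm, randomized difference, minimax rate, speedup

## 1 Introduction

In distributed resource allocation, agents with private costs share a fixed supply. They are coordinated by a price: once the optimal price is known, each agent can find its allocation alone. Yi et al. [2] gave a stochastic approximation algorithm for this problem over random networks with noisy links. Geng and Zhao [1] replaced the gradients by randomized differences, proved almost sure convergence, and named the convergence rate as a direction for further work. We study that rate when the cost values are noisy. This is natural for costs defined as expectations, such as those in the demand response example of [1].

For one strongly convex function of Hölder smoothness $s$, the minimizer can be located from $k$ noisy values with error of order $k^{-(s-1)/(2s)}$, and no better [3,4]. Gradient-free rates are also available for consensus optimization [5] and for problems with functional constraints [6]. For a network, the central question is how the error depends on its size. The usual goal is *linear speedup*: $n$ agents with $k$ samples each should do as well as a center with $nk$ samples [7]. This cannot hold for individual allocations, since nobody else measures an agent's cost. The price, however, is common to all agents and depends on all their data. We know of no earlier work that determines its optimal error jointly in $n$ and $k$.

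The closest results come from statistics. The price is a common parameter accompanied by $n$ unknown local functions, as in the incidental parameter problem [8]. Lepski et al. [9] and Cai and Low [10] showed that estimation of an $L_1$ norm gains only logarithmic factors over plug-in rules, and our lower bound uses their moment matching method. Wang et al. [11] showed that unequal sampling helps in estimating quantiles of a population of bandit arms. Multilevel Monte Carlo [12] gives nearly unbiased estimates of minimizers [13], but it relies on occasional very long runs, which a deadline of $k$ steps forbids.

Put
$$a=\frac{s-1}{2s},\qquad \varepsilon_{n,k}=k^{-a}(\log n)^{-(1-a)}.$$
Our contributions hold in fixed dimension, for strongly convex costs, a nondegenerate price and independent measurement noises (Assumptions 1–3), with $k$ large and $2\leqslant n\leqslant\exp(k^{1/3})$.

(i) With convex local constraints, the minimax error of the price has exact order $\varepsilon_{n,k}$. For a center with $nk$ freely divided measurements it has order $(nk)^{-a}$. Thus $k$ steps of the whole network are worth about $k(\log n)^{(s+1)/(s-1)}$ central measurements. The smoothness assumed in [1] is $s=2$, for which the factor is $(\log n)^3$.

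(ii) Without local constraints, the minimax error is $(nk)^{-a}+\varepsilon_{n,k}^{s-1}$ up to a power of $\log n$. Linear speedup thus lasts until $n\approx k^{s-2}$ and then stops. The order is exact when $s=2$, and when $n\geqslant k^{s-2+\delta}$ for a fixed $\delta>0$.

(iii) A distributed algorithm attains these upper bounds using bounded signals on random links with martingale difference noise. It needs a known spanning tree and condition (13) on $k$. Its main component estimates a constrained minimizer with small bias from a fixed number of function values.

This component uses Robinson's normal map [14], the change of variables behind the Kac–Rice formula [15], and the Poisson estimator of an exponential [16]. The new step is to attach powers of a complex variable to randomized differences at different scales, and then truncate the resulting power series. The bias is controlled on a large circle and the variance on a small one.

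Section 2 describes the algorithm, Section 3 proves the upper bounds, and Section 4 proves the lower bounds. Section 5 concludes, and Appendix A collects the classical facts used.

**Notations.** $\|\cdot\|$ is the Euclidean or operator norm, and $\|Y\|_{L^2}=(\mathrm E\|Y\|^2)^{1/2}$. $B$ is the closed unit ball of $\mathbb R^p$, $\mathcal P_\Omega$ is the projection onto $\Omega$, and $\mathrm i=\sqrt{-1}$. For a kernel $K$, set $K_u=u^{-p}K(\cdot/u)$. Positive constants $c,C$ may change between lines. They, and the meaning of "large", depend only on $p,s,\mu,H,\kappa,\sigma$ below, and on $\delta$ where it appears. The symbol $\asymp$ means equality up to such constants.

## 2 Gradient-free algorithm for distributed price learning

### 2.1 Problem formulation

As in [1], the problem is
$$\min\sum_{i=1}^n f^i(x^i)\quad\text{s.t.}\quad\sum_{i=1}^n x^i=\sum_{i=1}^n r^i,\qquad x^i\in\Omega^i\subseteq\mathbb R^p. \tag{1}$$
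Define the response of agent $i$ to a price $\lambda$, the mean response, and the mean resource by
$$x^i(\lambda)=\arg\min_{x\in\Omega^i}\{f^i(x)-\lambda^{\rm T}x\},\qquad X(\lambda)=\frac1n\sum_i x^i(\lambda),\qquad \bar r=\frac1n\sum_i r^i .$$
The optimal price solves $X(\lambda^*)=\bar r$, and then $x^{i*}=x^i(\lambda^*)$ solves (1).

In each time step, agent $i$ makes one *measurement*. It receives a noisy value of $f^i$ at a point of its choice, and a noisy reading of $r^i$. As in [1], these points need not be feasible for (1).

### 2.2 Randomized differences at several scales

Consider one agent and omit its index. Let $\ell=\lceil s\rceil-1$. Fix an even, smooth kernel $K$ supported in $B$, with integral one and vanishing moments of orders $1,\dots,\ell$. When $s=2$, take $K\geqslant0$. For a bandwidth $h\in(0,1]$, set
$$h_j=2^{-j}h,\qquad W_0=K_h,\qquad W_j=K_{h_j}-K_{h_{j-1}}\ \ (j\geqslant1),\qquad f_j=W_j*f .$$
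Then $\sum_{j\leqslant J}f_j=K_{h_J}*f$.

To probe scale $j$ at $x$, draw $\Delta$ uniformly from the ball $2h_jB$, whose volume is $v_j$. Measure a noisy value $y$ of $f(x-\Delta)$ and form
$$g_j=v_j\,y\,\nabla W_j(\Delta),\qquad A_j=v_j\,y\,\nabla^2W_j(\Delta).$$
Under the assumptions of Section 3, for $x$ in a fixed bounded set,
$$\mathrm Eg_j=\nabla f_j(x),\quad \mathrm EA_j=\nabla^2f_j(x),\quad \mathrm E\|g_j\|^2\leqslant Ch_j^{-2},\quad \mathrm E\|A_j\|^2\leqslant Ch_j^{-4}. \tag{2}$$

### 2.3 Distributed algorithm

Averaging over agents reduces variance but not bias. Each agent should therefore estimate its response with small bias, even at the cost of a large variance.

Write $\mathcal P=\mathcal P_\Omega$ and $z(\lambda)=x(\lambda)+\lambda-\nabla f(x(\lambda))$. The optimality condition gives $\mathcal Pz(\lambda)=x(\lambda)$. For $\zeta\in\mathbb C$, define
$$\Psi(\zeta,z)=\sum_{j=0}^J\zeta^j\nabla f_j(\mathcal Pz)+z-\mathcal Pz-\lambda,\qquad G(\zeta)=e^{\mathrm i\omega^{\rm T}\Psi(\zeta,z)/w}\det\partial_z\Psi(\zeta,z). \tag{3}$$
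The zero of $\Psi(1,\cdot)$ is close to $z(\lambda)$, and integrating $G(1)$ over $z$ and $\omega$ will locate it at resolution $w$.

Let $\chi$ and $\varphi$ be as in Proposition A2. For a power series $G$, let $[G]_Q$ be the sum of its coefficients of degrees $0,\dots,Q$.

---

**Algorithm 1** Estimate of $x(\lambda)$ from at most $m$ measurements

The parameters are $h,w,\rho>0$ and integers $J,Q\geqslant0$, $b\geqslant1$. Set $m_j=m/(32p(j+1)^2)$.

1. Use $\lfloor m/2\rfloor$ measurements to compute the pilot estimate $\hat z$ of Lemma 1.
2. Independently draw $z$ uniformly from $\hat z+\rho B$, $\omega$ uniformly from $B$, and Poisson variables $\nu_0,\dots,\nu_J$ with means $m_0,\dots,m_J$. If $\sum_j\nu_j>m/4$, return $\mathcal P\hat z$.
3. At the point $\mathcal Pz$, take $\nu_j$ independent copies $g_{j,t}$ of $g_j$. Form matrices $\bar A_j$ whose $l$th row is the mean of the $l$th rows of $\lceil m_j\rceil$ copies of $A_j$. Use fresh measurements for every $j$ and $l$.
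4. Let $\Pi$ be the Jacobian of $\mathcal P$ at $z$, which exists almost surely. Form the polynomial
$$\hat G(\zeta)=e^{\mathrm i\omega^{\rm T}(z-\mathcal Pz-\lambda)/w}\,\det\Big(\sum_{j=0}^J\zeta^j\bar A_j\Pi+I-\Pi\Big)\prod_{j=0}^J\prod_{t=1}^{\nu_j}\Big(1+\frac{\mathrm i\zeta^j\omega^{\rm T}g_{j,t}}{wm_j}\Big).$$
5. Return
$$\hat x=\mathcal P\hat z+\frac{\mathrm{vol}(B)^2}{(2\pi)^p}\Big(\frac\rho w\Big)^p\chi(\omega)\,(\mathcal Pz-\mathcal P\hat z)\,\mathrm{Re}\,[\hat G]_Q .$$

---

The price is updated in stages of increasing length. With $\mu,\kappa$ from Section 3, put
$$\alpha=\kappa\mu^2,\quad \gamma=\sqrt{1-\kappa^2\mu^2},\quad \beta=\gamma^{1/(2s)},\quad S=\Big\lceil\frac{\log k}{2\log(1/\beta)}\Big\rceil,\quad k_t=\Big\lfloor\frac{(1-\beta)\beta^{S-t}k}{4}\Big\rfloor .$$
Then $\sum_{t=1}^Sk_t\leqslant k/4$, and $k_t\geqslant c\sqrt k$ for large $k$.

---

**Algorithm 2** Distributed resource allocation with horizon $k$

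Start from $\lambda_0^i=0$. For $t=1,\dots,S$:

1. Agent $i$ runs Algorithm 1 at $\lambda^i_{t-1}$ with $m=k_t$ and the parameters of Lemma 4. It subtracts the mean of its $k_t$ resource readings.
2. It clips each coordinate to $[-(nk)^3,(nk)^3]$ and rounds it to a multiple of $1/(nk)$.
3. The agents compute the mean $Y_t$ of these vectors by Lemma 5, and set $\lambda^i_t=\mathcal P_B(\lambda_{t-1}^i-\alpha Y_t)$.

Agent $i$ outputs the price $\hat\lambda^i=\lambda_S^i$ and the allocation $\tilde x^i=\mathcal P_{\Omega^i}\hat z^i$. Here $\hat z^i$ is a pilot estimate at $\hat\lambda^i$ with $b=1$ and $\lfloor k/4\rfloor$ measurements.

---

## 3 Assumptions and convergence rate of algorithm

Fix $p\geqslant1$, $s\geqslant2$, $\mu,\kappa\in(0,1/2]$, $H\geqslant2$ and $\sigma\geqslant1$. The agents know these numbers, as well as $n$, $k$ and the network parameters below.

**Assumption 1.** Each $\Omega^i$ is closed and convex, contains $0$, and is known to agent $i$. Each $f^i:\mathbb R^p\to\mathbb R$ is $\mu$-strongly convex with an $H$-Lipschitz gradient. The quantities $|f^i(0)|$, $\|\nabla f^i(0)\|$ and $\|r^i\|$, and the norms of the derivatives of orders $2,\dots,\ell$, are at most $H$. Moreover,
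$$\|\nabla^\ell f^i(x)-\nabla^\ell f^i(y)\|\leqslant H\|x-y\|^{s-\ell}.$$

**Assumption 2.** There is $\lambda^*\in B$ with $X(\lambda^*)=\bar r$ and $\langle X(\lambda)-\bar r,\lambda-\lambda^*\rangle\geqslant\kappa\|\lambda-\lambda^*\|^2$ for all $\lambda\in B$.

**Assumption 3.** A measurement at $x$ and time $t$ returns $f^i(x)+e^i_t(x)$ and $r^i+\delta^i_t$. The pairs $(e_t^i(\cdot),\delta_t^i)$ are independent across agents and independent of the past. Both noises have mean zero and second moment at most $\sigma^2$.

**Assumption 4.** The agents know their parents and children in a spanning tree of depth $D$. Given the past, each direction of each tree edge is active with probability at least $q>0$. On an active link, a signal $u\in[-1,1]$ arrives as $u+\xi$. Given the past, the current graph and the signals, $\xi$ has mean zero and variance at most $\sigma^2$. Receivers know which of their links are active.

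**Remark 1.** Assumption 2 makes the price identifiable. Its inequality holds with $\kappa=1/H$ when there are no local constraints. The i.i.d. graphs with connected mean in [1] admit a tree as in Assumption 4. Unlike [1], we assume strong convexity, Assumption 2 and knowledge of the tree, and we allow noisy cost values.

Responses are monotone and $1/\mu$-Lipschitz, and $\|x(\lambda)\|\leqslant(H+1)/\mu$ on $B$. Taylor's formula and the vanishing moments of $K$ give, uniformly on $\mathbb R^p$ and for $j\geqslant1$,
$$\|\nabla(K_u*f)-\nabla f\|\leqslant Cu^{s-1},\quad \|\nabla^2f_0\|\leqslant C,\quad \|\nabla f_j\|\leqslant Ch_j^{s-1},\quad \|\nabla^2f_j\|\leqslant Ch_j^{s-2}. \tag{4}$$
There is also a constant $h_*\in(0,1]$ such that $(\mu/2)I\preceq\nabla^2(K_u*f)\preceq CI$ for $u\leqslant h_*$. For $s=2$ this follows from $K\geqslant0$. For $s>2$ it follows from $\|\nabla^2(K_u*f)-\nabla^2f\|\leqslant Cu^{s-2}$.

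The first lemma is the classical estimate of [3], combined with a median.

**Lemma 1.** Suppose that Assumptions 1 and 3 hold, $\lambda\in B$ and $m\geqslant2b$. From $m$ measurements one can compute $\hat z$ with $\|\hat z\|\leqslant C$ and
$$\|\hat z-z(\lambda)\|_{L^2}\leqslant C(b/m)^a,\qquad \mathbb P\{\|\hat z-z(\lambda)\|>C(b/m)^a\}\leqslant e^{-b}.$$

*Proof.* First consider a single run. Put $T=\lfloor m/2\rfloor$ and $u=T^{-1/(2s)}$. Run projected stochastic gradient descent on $\Omega\cap\frac{H+1}{\mu}B$ with steps $\alpha_t=2/(\mu(t+1))$, using $g_0-\lambda$ with bandwidth $u$ as the gradient. By strong convexity, (2) and (4), the errors $d_t=\mathrm E\|x_t-x(\lambda)\|^2$ satisfy
$$d_{t+1}\leqslant(1-\mu\alpha_t)d_t+C\alpha_tu^{2s-2}+C\alpha_t^2u^{-2}.$$
Multiplying by $t(t+1)$ and summing gives $d_{T+1}\leqslant Cu^{2s-2}+C/(Tu^2)\leqslant CT^{-2a}$.

Let $\bar g$ be the mean of $T$ further copies of $g_0$ at $x_{T+1}$. Project $x_{T+1}+\lambda-\bar g$ onto a fixed ball that contains all possible values of $z(\lambda)$. The result has mean square error at most $CT^{-2a}$.

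Now make $b$ runs of $\lfloor m/b\rfloor$ measurements each, and take coordinatewise medians. In each coordinate, at least half of the runs have an error as large as that of the median. The squared error of the median is therefore at most twice the average squared error, which gives the first bound. By Chebyshev's inequality, one run exceeds $C'(b/m)^a$ with probability at most $\vartheta=C/C'^2$. Some coordinate of the median does so with probability at most $p2^b\vartheta^{b/2}$, which is at most $e^{-b}$ for large $C'$. ∎

Call the parameters of Algorithm 1 *admissible* if
$$h\leqslant h_*,\qquad w\leqslant\rho\leqslant1,\qquad \rho\geqslant C_1\big(h^{s-1}+(b/m)^a\big),\qquad m\geqslant4b,\qquad m_J\geqslant1,$$
where $C_1\geqslant1$ is fixed in the next proof. Since $\sum_jm_j\leqslant m/(16p)$, the algorithm then uses at most $m/2+m/4+m/8$ measurements.

**Lemma 2.** Suppose that Assumptions 1 and 3 hold, $\lambda\in B$, and the parameters are admissible. Write $\Psi=\Psi(1,\cdot)$ and
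$$\mathcal T(\hat z)=\mathcal P\hat z+\int_{\hat z+\rho B}(\mathcal Pz-\mathcal P\hat z)\,\varphi_w(\Psi(z))\det\Psi'(z)\,{\rm d}z .$$
Then
$$\Big\|\mathrm E\mathcal T(\hat z)-\int x(\lambda+y)\varphi_w(y)\,{\rm d}y\Big\|\leqslant C\Big(h_J^{s-1}+we^{-c\sqrt{\rho/w}}+\rho e^{-b/2}\Big). \tag{5}$$

*Proof.* Let $F=K_{h_J}*f$, and define $x_F,z_F$ like $x,z$ with $F$ in place of $f$. Both maps are $C$-Lipschitz. By strong convexity and (4), they differ from $x,z$ by at most $Ch_J^{s-1}$ everywhere.

The vector $z-\mathcal Pz$ is normal to $\Omega$ at $\mathcal Pz$. Hence $\Psi(z)=y$ holds exactly when $z=z_F(\lambda+y)$, and in that case $\mathcal Pz=x_F(\lambda+y)$. Thus $\Psi$ is a Lipschitz bijection of $\mathbb R^p$.

The map $\mathcal P$ is the $1$-Lipschitz gradient of a convex function. Its Jacobian $\Pi$ is therefore symmetric with $0\preceq\Pi\preceq I$ almost everywhere. With $A=\nabla^2F(\mathcal Pz)\succ0$,
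$$\det\Psi'=\det\big(I+(A-I)\Pi\big)=\det\big(I-\Pi+\Pi^{1/2}A\Pi^{1/2}\big)>0 .$$
Proposition A1 and $\int\varphi_w=1$ now give
$$\mathcal T(\hat z)=\int x_F(\lambda+y)\varphi_w(y)\,{\rm d}y-\int_{\{\|z_F(\lambda+y)-\hat z\|>\rho\}}\big(x_F(\lambda+y)-\mathcal P\hat z\big)\varphi_w(y)\,{\rm d}y .$$
Replacing $x_F$ by $x$ in the first integral costs $Ch_J^{s-1}$.

For the second integral, put $d=\|\hat z-z(\lambda)\|$. If $C_1$ is large, then $\mathbb P\{d>\rho/3\}\leqslant e^{-b}$ by Lemma 1, and
$$\|x_F(\lambda+y)-\mathcal P\hat z\|\leqslant\|z_F(\lambda+y)-\hat z\|\leqslant C\|y\|+\rho/3+d .$$
When $d\leqslant\rho/3$, the domain of integration lies in $\{\|y\|\geqslant c\rho\}$, and the integrand is at most $C\|y\||\varphi_w(y)|$ there. Proposition A2 bounds the integral by $Cwe^{-c\sqrt{\rho/w}}$. When $d>\rho/3$, the integral is at most $C(\rho+d)$. By the Cauchy–Schwarz inequality, this case contributes at most $C\rho e^{-b/2}$ to the expectation. ∎

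For radii $0<R_-\leqslant1/2$ and $R_+\geqslant3/2$, define
$$U=\exp\Big(\frac{Ch^{s-1}}{w}\sum_{j=1}^J(2^{1-s}R_+)^j\Big)\Big(1+h^{s-2}\sum_{j=1}^J(2^{2-s}R_+)^j\Big)^p,$$
$$V=\exp\Big(\frac{Ch^{s-1}}w+\frac{C}{mh^2w^2}\sum_{j=0}^J(j+1)^2(2R_-)^{2j}\Big)\Big(1+\frac1{mh^4}\sum_{j=0}^J(j+1)^2(4R_-)^{2j}\Big)^{p/2}.$$

**Lemma 3.** Under the conditions of Lemma 2, with $\Lambda=\rho(\rho/w)^p$,
$$\|\mathrm E\hat x-\mathrm E\mathcal T(\hat z)\|\leqslant C\Lambda\big(UR_+^{-Q}+VR_-^{-Q}e^{-cm}\big), \tag{6}$$
$$\|\hat x-x(\lambda)\|_{L^2}\leqslant C\Lambda VR_-^{-Q}. \tag{7}$$

*Proof.* Condition on $\hat z,z,\omega$, and first ignore the early return in step 2. Since $\|\mathcal Pz\|\leqslant C$, the bounds (2) apply.

*The large circle.* The function $G$ is entire. Only the terms $j\geqslant1$ of $\Psi(\zeta,z)$ have imaginary parts, so (4) gives $|G|\leqslant CU$ on $|\zeta|=R_+$. By Cauchy's estimates,
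$$|G(1)-[G]_Q|\leqslant CUR_+^{-Q}. \tag{8}$$

*The small circle.* If $\nu$ is Poisson with mean $m_j$, then $\mathrm E(1+t)^\nu=e^{m_jt}$. The product over $t$ at scale $j$ in $\hat G$ therefore has mean $\exp(\mathrm i\zeta^j\omega^{\rm T}\nabla f_j(\mathcal Pz)/w)$. For real $t$ and $|\zeta|=R_-$,
$$|1+\mathrm i\zeta^jt|^2=1-2t\,\mathrm{Im}\,\zeta^j+R_-^{2j}t^2 .$$
The middle term vanishes when $j=0$. Hence the second moment of that product is at most
$$\exp\Big(\frac{CR_-^jh_j^{s-1}}{w}+\frac{CR_-^{2j}}{m_jh_j^2w^2}\Big).$$

The matrix inside the determinant has independent rows. By multilinearity, its determinant has mean $\det\partial_z\Psi(\zeta,z)$. Each row has second moment at most $C+C\sum_jR_-^{2j}/(m_jh_j^4)$. By Hadamard's inequality, the $p$th power of this quantity bounds the second moment of the determinant.

These factors are independent, so $\mathrm E\hat G(\zeta)=G(\zeta)$ and $\|\hat G(\zeta)\|_{L^2}\leqslant CV$ on $|\zeta|=R_-$. Apply Cauchy's formula on this circle, with Fubini's theorem and Minkowski's inequality. The coefficient of degree $l$ is unbiased and has $L^2$ norm at most $CVR_-^{-l}$. Thus
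$$\mathrm E[\hat G]_Q=[G]_Q,\qquad \|[\hat G]_Q\|_{L^2}\leqslant CVR_-^{-Q}. \tag{9}$$

The early return replaces $[\hat G]_Q$ by zero on an event of probability at most $e^{-cm}$. This does not increase its second moment, and changes its mean by at most $CVR_-^{-Q}e^{-cm/2}$.

Finally, if $[\hat G]_Q$ is replaced by $G(1)$ in step 5, then averaging over $\omega$ and $z$ gives exactly $\mathcal T(\hat z)$. The factor multiplying $\mathrm{Re}[\hat G]_Q$ has norm at most $C\Lambda$. So (8) and (9) give (6), while (9) and Lemma 1 give (7). ∎

**Lemma 4.** Suppose that Assumptions 1 and 3 hold, $m$ is large, $n\geqslant2$ and $\log n\leqslant m^{3/4}$. There are admissible parameters such that, for all $\lambda\in B$,
$$\|\mathrm E\hat x-x(\lambda)\|\leqslant\mathcal E(m),\qquad \|\hat x-x(\lambda)\|_{L^2}\leqslant\sqrt n\,\mathcal E(m), \tag{10}$$
with the following values of $\mathcal E(m)$:

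(a) $C\varepsilon_{n,m}$ in general;

(b) $C(\log n)^C\big((nm)^{-a}+\varepsilon_{n,m}^{s-1}\big)$ if $\Omega=\mathbb R^p$ and $s>2$;

(c) $C\varepsilon_{n,m}^{s-1}$ if $\Omega=\mathbb R^p$, $s>2$ and $n\geqslant m^{s-2+\delta}$.

*Proof.* We first note that
$$\Big\|\int x(\lambda+y)\varphi_w(y)\,{\rm d}y-x(\lambda)\Big\|\leqslant\begin{cases}Cw&\text{in general},\\ Cw^{s-1}&\text{if }\Omega=\mathbb R^p.\end{cases} \tag{11}$$
The first bound holds because $x(\cdot)$ is Lipschitz. If $\Omega=\mathbb R^p$ and $s>2$, then $x(\cdot)=(\nabla f)^{-1}$ has derivative $(\nabla^2f(x(\cdot)))^{-1}$. Repeated differentiation shows that its derivative of order $\ell-1$ is $(s-\ell)$-Hölder with constant $C$. Taylor's formula and the vanishing moments of $\varphi$ give the second bound.

The bias is at most the sum of the right sides of (5), (6) and (11). Write $\theta=h^{s-1}$. Each choice below is admissible for large $m$.

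(a) For $1\leqslant M\leqslant1+m^{3/4}$, take
$$h=(M/m)^{1/(2s)},\qquad w=\theta/M=m^{-a}M^{a-1}. \tag{12}$$
Set $J=\lceil\log_2M\rceil$, $b=\lceil M\rceil$, $\rho=3C_1\theta$, $R_-=1/4$ and $R_+=3/2$. Every term of (5) is at most $Cw$. Moreover,
$$h^{s-1}/w=M,\qquad 1/(mh^2w^2)=M,\qquad mh^4\geqslant1 .$$
The sums in the exponents of $U$ and $V$ are bounded, and the remaining factors are at most polynomial in $M$. Thus $\Lambda\max\{U,V\}\leqslant Cwe^{CM}$.

Take $Q=\lceil C_2M\rceil$ with $C_2$ large. Then $\Lambda UR_+^{-Q}\leqslant Cw$ and $\Lambda VR_-^{-Q}\leqslant Cwe^{C_3M}$, for a constant $C_3\geqslant1$ independent of $M$. Since $M=o(m)$, the last term of (6) is also at most $Cw$. The choice $M=1+(\log n)/(2C_3)$ proves (10).

(b) Take $h=m^{-1/(2s)}$, $R_-=1/2$, $R_+=2^{s-1}$ and
$$Q=J=\Big\lfloor\frac{\log_2\min\{n,m^{s-2}\}}{2s}\Big\rfloor,\quad w=\theta(J+1)^2,\quad \rho=C_4w(J+1)^2,\quad b=\lceil2s(J+1)\rceil,$$
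with $C_4$ large. Here $2^Jh^{s-2}\leqslant1$, $1/(mh^2)=\theta^2$ and $1/(mh^4)=h^{2s-4}$. It follows that $U\leqslant C$ and $V\leqslant C(J+1)^p$.

Each of $e^{-c\sqrt{\rho/w}}$, $e^{-b/2}$, $R_+^{-Q}$ and $R_-^{-Q}e^{-cm}$ is at most $2^{-(s-1)J}$. Up to a factor $C(J+1)^C\leqslant C(\log n)^C$, the bias is therefore at most
$$\theta2^{-(s-1)J}+\theta^{s-1}\leqslant C\big((nm)^{-a}+m^{-(s-1)a}\big),$$
and the $L^2$ error is at most $\theta2^J\leqslant\sqrt n\,(nm)^{-a}$. This proves (b).

(c) Use (12) with $M=1+\eta'\log n$. Take $R_-=2^{-1-\eta}$ and $R_+=2^{s-1-\eta}$, where $\eta,\eta'\in(0,1/4]$ are chosen below. Put $\tau=h^{2-s}$ and
$$J=\lceil\log_2(M\tau)\rceil,\qquad b=\lceil2s\log m\rceil,\qquad \rho=C_4\theta\log^2m .$$
Then $h_J\leqslant w$ and $w\geqslant1/m$, so (5) is at most $Cw^{s-1}$ for large $C_4$.

Let $L$ denote constants that may depend on $\eta$ but not on $\eta'$. The sums in the exponents of $U$ and $V$ are at most $L$. Also $2^Jh^{s-2}\leqslant2M$ and $4^J/(mh^4)\leqslant4M$, and any fixed power of $\log m$ is at most $Ce^M$. Hence $\Lambda\max\{U,V\}\leqslant Cwe^{LM}$.

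Let $Q$ be the least nonnegative integer with $R_+^Q\geqslant e^{LM}w^{2-s}$, so that $\Lambda UR_+^{-Q}\leqslant Cw^{s-1}$. We have $w^{2-s}=\tau^{s-1}M^{s-2}$ and $(s-1)(1+\eta)/(s-1-\eta)\leqslant1+3\eta$. Therefore
$$R_-^{-Q}\leqslant Ce^{LM}\tau^{1+3\eta},\qquad \Lambda VR_-^{-Q}\leqslant Cw^{s-1}e^{LM}\tau^{s+3\eta}.$$
The hypothesis on $n$ gives $\tau^s\leqslant m^{(s-2)/2}\leqslant n^{1/2-\delta'}$ for some $\delta'>0$. Choose $\eta$ so that $\tau^{s+3\eta}\leqslant n^{(1-\delta')/2}$, and then $\eta'$ so that $e^{LM}\leqslant Cn^{\delta'/2}$. This gives $\Lambda VR_-^{-Q}\leqslant C\sqrt n\,w^{s-1}$. Since $\sqrt n\,e^{-cm}\leqslant1$, both parts of (10) follow. ∎

**Lemma 5.** Under Assumption 4, all $S$ means in Algorithm 2 can be delivered to every agent in $CDq^{-1}\log^3(nk)$ steps in total. The probability of any error is at most $1/(nk)$.

*Proof.* To send a bit $u=\pm1$, repeat it for $T$ steps. The receiver clips each received value to $[-A,A]$, where $A=1+\sigma^2$, and takes the sign of the sum.

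Since $(|y|-A)_+\leqslant y^2/(4A)$, a clipped value $Y$ satisfies $\mathrm E(uY)\geqslant3/4$, conditionally on the past and on the link being active. For $\eta=1/(4A^2)$, it follows that $\mathrm Ee^{-\eta uY}\leqslant1-3\eta/4+\eta^2A^2=1-\eta/2$. Iterated conditioning and Markov's inequality bound the decoding error by $(1-q\eta/2)^T$.

Add the vectors toward the root and send the total back. Each partial sum has $C\log(nk)$ bits, each stage takes $2D$ hops, and $S\leqslant C\log k$. Take $T=\lceil Cq^{-1}\log(nk)\rceil$ and use a union bound over all bits. ∎

**Theorem 1.** Suppose that Assumptions 1–4 hold, $n\geqslant2$, and
$$k\geqslant C_0Dq^{-1}\log^3(nk) \tag{13}$$
for a large constant $C_0$. With the parameters of Lemma 4(a), Algorithm 2 ends within $k$ steps and, for every $i$,
$$\|\hat\lambda^i-\lambda^*\|_{L^2}\leqslant C\varepsilon_{n,k},\qquad \|\tilde x^i-x^{i*}\|_{L^2}\leqslant Ck^{-a}.$$
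If $s>2$ and all $\Omega^i=\mathbb R^p$, the parameters of Lemma 4(b) give a price error at most $C(\log n)^C((nk)^{-a}+\varepsilon_{n,k}^{s-1})$. If also $n\geqslant k^{s-2+\delta}$, those of Lemma 4(c) give $C\varepsilon_{n,k}^{s-1}$.

With perfect, instantaneous communication, (13) can be replaced by the conditions that $k$ is large and $\log n\leqslant k^{1/3}$.

*Proof.* Measurements take at most $k/2$ steps, and so does communication by Lemma 5 and (13). Condition (13) implies that $k$ is large and $\log n\leqslant k^{1/3}\leqslant k_t^{3/4}$, so Lemma 4 applies in every stage. In all three cases,
$$\mathcal E(m)\geqslant c(nm)^{-a},\qquad \mathcal E(k)\geqslant ck^{-s},\qquad \mathcal E(k_t)\leqslant C(k/k_t)^s\mathcal E(k)\leqslant C\gamma^{-(S-t)/2}\mathcal E(k).$$

Consider first an ideal run with no clipping and no decoding errors. All agents then hold the same $\lambda_t$. Given $\lambda_{t-1}$, their estimates are independent, so (10) yields
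$$\|Y_t-(X(\lambda_{t-1})-\bar r)\|_{L^2}\leqslant2\mathcal E(k_t)+\frac{\sigma}{\sqrt{nk_t}}+\frac{\sqrt p}{nk}\leqslant C\mathcal E(k_t).$$
For $\lambda\in B$, Assumption 2 and the Lipschitz bound on $X$ give
$$\|\lambda-\lambda^*-\alpha(X(\lambda)-\bar r)\|^2\leqslant(1-2\alpha\kappa+\alpha^2/\mu^2)\|\lambda-\lambda^*\|^2=\gamma^2\|\lambda-\lambda^*\|^2 .$$
Projection is nonexpansive and $\gamma^S\leqslant k^{-s}$. Hence
$$\|\lambda_S-\lambda^*\|_{L^2}\leqslant\gamma^S+C\sum_{t=1}^S\gamma^{S-t}\mathcal E(k_t)\leqslant C\mathcal E(k). \tag{14}$$

In the ideal run each local vector has $L^2$ norm at most $Cn$. Some coordinate exceeds the clipping level with probability at most $CSn^3/(nk)^6\leqslant1/(nk)$. By Lemma 5, the actual and ideal runs therefore agree except with probability $2/(nk)$. All prices lie in $B$, so this event adds at most $C(nk)^{-1/2}$ to (14).

The allocation bound follows from Lemma 1 and the Lipschitz continuity of $x^i(\cdot)$. ∎

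**Remark 2.** For a fixed network, restart Algorithm 2 with horizons $2^j$. The mean square errors are summable over $j$, so prices and allocations converge almost surely, which is the type of consistency proved in [1].

The next theorem supplies the centralized benchmark, by the multilevel method of [12,13].

**Theorem 2.** Suppose that Assumptions 1–3 hold. A center that may divide $N$ measurements freely among the agents can estimate $\lambda^*$ with $L^2$ error at most $CN^{-a}$, for every $n$.

*Proof.* Fix $\lambda\in B$. Let $\xi^i_0$ be one reading of $r^i$. For $l\geqslant1$, let $\xi_l^i=\mathcal P_{\Omega^i}\hat z$, where $\hat z$ comes from Lemma 1 with $2^l$ measurements and $b=1$. Then $\mathrm E\|\xi^i_l-\xi^i_{l-1}\|^2\leqslant C2^{-2al}$.

For $l=1,\dots,L$, average $n_l=\lceil2^{(L-l)(a+1/2)}\rceil$ independent copies of $\xi_l^I-\xi^I_{l-1}$, with the agent $I$ drawn uniformly for each copy. Add these averages. The expectations telescope to $X(\lambda)-\bar r+O(2^{-aL})$. Since $2a<a+1/2<1$, the variance is at most $C\sum_l2^{-2al}/n_l\leqslant C2^{-2aL}$, and the cost is at most $C\sum_l2^ln_l\leqslant C2^L$.

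Thus $m$ measurements estimate $X(\lambda)-\bar r$ with error $Cm^{-a}$. Apply the recursion leading to (14), with $N$ in place of $k$ and $\mathcal E(m)=Cm^{-a}$. For bounded $N$ the claim is trivial. ∎

## 4 Worst-case examples and optimality

Let $\mathcal R(n,k)$ be the infimum, over all algorithms, of the largest value of $\|\hat\lambda-\lambda^*\|_{L^2}$ under Assumptions 1–3. An algorithm may be randomized and may pool all data instantly. Its only restriction is that it makes at most $k$ measurements per agent.

Define $\mathcal R_{\rm free}(n,k)$ in the same way for instances with all $\Omega^i=\mathbb R^p$. Define $\mathcal R_{\rm cen}(n,k)$ like $\mathcal R(n,k)$, but restrict only the total number of measurements, to $nk$.

In both examples below, cost noises are standard Gaussian and resources are read exactly. We take $p=1$. For larger $p$, append unconstrained coordinates with cost $x_l^2/2$ and zero resource.

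Fix a smooth $\psi$ supported in $[-2,2]$, with $|\psi|\leqslant2$ and $\psi(t)=t$ on $[-1,1]$. For $h,u\in(0,1]$, consider
$$f_\theta(x)=\frac{x^2}2+v(x)-\theta h\psi(x/h),\qquad |\theta|\leqslant\theta_0=c_0h^{s-1}, \tag{15}$$
where $v=0$ or $v(x)=-c_0u^s\cos(x/u)$. By scaling, the derivatives of the two perturbations up to order $\lfloor s\rfloor$, and their Hölder constants of order $s$, are $O(c_0)$. For a small constant $c_0$, Assumption 1 therefore holds and $1/2\leqslant f_\theta''\leqslant3/2$.

**Example 1.** Take $v=0$ and $h=(nk)^{-1/(2s)}$. Every agent has $\Omega^i=\mathbb R$, $r^i=0$ and the same cost $f_\theta$, with $\theta=\pm\theta_0$. Assumption 2 holds with $\lambda^*=-\theta$.

**Example 2.** Take $d=\lceil\log_2(4n)\rceil$ and $h=(d/k)^{1/(2s)}$. Agents $i\leqslant n_1=\lfloor n/2\rfloor$ have costs $f_{\theta^i}$ with unknown $\theta^i\in[-\theta_0,\theta_0]$. The others have cost $x^2/2$ on $\mathbb R$. For the first group there are two versions:

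(a) $v=0$ and $\Omega^i=[0,\infty)$;

(b) $v(x)=-c_0u^s\cos(x/u)$ with $u=\theta_0/(8d)$, and $\Omega^i=\mathbb R$.

**Theorem 3.** For large $k$ and $2\leqslant n\leqslant\exp(k^{1/3})$,
$$\mathcal R(n,k)\geqslant c\,\varepsilon_{n,k},\qquad \mathcal R_{\rm free}(n,k)\geqslant c\big((nk)^{-a}+\varepsilon_{n,k}^{s-1}\big),\qquad \mathcal R_{\rm cen}(n,k)\geqslant c(nk)^{-a}.$$

*Proof.* *Step 1: two hypotheses.* In Example 1, the means of a measurement under the two signs differ by at most $4\theta_0h$. By the chain rule, $nk$ adaptive measurements have Kullback–Leibler divergence at most $8nk\theta_0^2h^2=8c_0^2$. Pinsker's inequality and the two-point argument show that
$$\text{all three risks are at least }c(nk)^{-a}. \tag{16}$$

*Step 2: polynomial approximation.* In Example 2, let $\Phi(\theta)$ be the response to price $0$ of an agent in the first group. It is continuous, and $|\Phi|\leqslant2\theta_0$. Let $E$ be its uniform distance on $[-\theta_0,\theta_0]$ from polynomials of degree at most $d$. Note that $\theta_0/d\asymp\varepsilon_{n,k}$.

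In version (a), $\Phi(\theta)=\max\{\theta,0\}$, so Proposition A3(ii) gives $E\geqslant c\,\varepsilon_{n,k}$.

In version (b), put $x_j=\pi u(j+1/2)$ and $t_j=x_j+(-1)^jc_0u^{s-1}$ for $0\leqslant j\leqslant d+1$. Both sequences increase and lie in $[0,\theta_0]\subseteq[0,h]$. The first-order condition gives $\Phi(t_j)=x_j$. Thus $\Phi(\theta)-\theta$ alternates between $\pm c_0u^{s-1}$ at $d+2$ points, and Proposition A3(iii) gives $E\geqslant c\,\varepsilon_{n,k}^{s-1}$.

It remains to show that the risk is at least $cE$ in either version. If $E<48\theta_0/\sqrt n$, this follows from (16), because $\theta_0/\sqrt n=c_0(d/k)^an^{-1/2}\leqslant C(nk)^{-a}$. Assume from now on that $E\geqslant48\theta_0/\sqrt n$.

*Step 3: two populations with different prices.* Proposition A3(i) gives probability measures $\pi_+,\pi_-$ on $[-\theta_0,\theta_0]$ with equal moments up to order $d$ and $\int\Phi\,{\rm d}\pi_+-\int\Phi\,{\rm d}\pi_-=2E$. Draw the $\theta^i$ independently from one of them. In both cases give every agent the resource
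$$\bar r=\frac{n_1}{2n}\int\Phi\,{\rm d}(\pi_++\pi_-).$$
All difference quotients of $X$ lie in $[1/2,2]$, and $|X(0)-\bar r|\leqslant2\theta_0$. So Assumption 2 holds for every draw.

Under $\pi_\pm$, the variable $X(0)-\bar r$ has mean $\pm n_1E/n$ and variance at most $4\theta_0^2/n$. Since $n_1/n\geqslant1/3$, Chebyshev's inequality gives $\pm(X(0)-\bar r)\geqslant E/6$ with probability at least $15/16$. On that event,
$$\mp\lambda^*\geqslant E/12. \tag{17}$$

*Step 4: the populations are hard to distinguish.* Suppose that we are given $k$ independent $N(2h\theta^i,1)$ variables for each $i\leqslant n_1$. Answer a query of agent $i$ at $x$ with
$$\frac{x^2}2+v(x)-tZ+\sqrt{1-t^2}\,Z',\qquad t=\psi(x/h)/2,$$
where $Z$ is that agent's next unused variable and $Z'$ is a fresh standard Gaussian. This has exactly the law of a measurement. Every adaptive algorithm can therefore be simulated from these variables.

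By sufficiency, it can also be simulated from one $N(2h\sqrt k\,\theta^i,1)$ variable per agent. These means are bounded by $A=2c_0\sqrt d$, and $eA^2/d\leqslant1/4$ for small $c_0$. By Proposition A4 and $j!\geqslant(j/e)^j$, the two laws of the entire record are within total variation distance
$$n\Big(\sum_{j>d}4^{-j}\Big)^{1/2}\leqslant n2^{-d}\leqslant\frac14 .$$
Hence $\mathbb P_+\{\hat\lambda\geqslant0\}+\mathbb P_-\{\hat\lambda<0\}\geqslant3/4$. By (17), under one of the two priors $|\hat\lambda-\lambda^*|\geqslant E/12$ with probability at least $3/8-1/16$. The worst-case risk is thus at least $cE$. ∎

Theorems 1–3 together give the main result.

**Corollary 1.** For large $k$ and $2\leqslant n\leqslant\exp(k^{1/3})$,
$$\mathcal R(n,k)\asymp k^{-\frac{s-1}{2s}}(\log n)^{-\frac{s+1}{2s}},\qquad \mathcal R_{\rm cen}(n,k)\asymp(nk)^{-\frac{s-1}{2s}},$$
and
$$c\leqslant\frac{\mathcal R_{\rm free}(n,k)}{(nk)^{-a}+\varepsilon_{n,k}^{s-1}}\leqslant C(\log n)^C .$$
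If $s=2$ or $n\geqslant k^{s-2+\delta}$, then $\mathcal R_{\rm free}(n,k)\asymp\varepsilon_{n,k}^{s-1}$.

**Remark 3.** The lower bounds also apply to physical quantities. In Example 2, each agent of the second group knows its cost exactly, and its optimal allocation equals $\lambda^*$. In the worst case, neither that allocation nor the per-agent transfer between the two groups can be learned faster than the price.

## 5 Conclusion

For strongly convex resource allocation with noisy cost values and a nondegenerate price, we have found the minimax order of the price error jointly in the horizon and the network size, in the range $\log n\leqslant k^{1/3}$. With Lipschitz gradients, or with local constraints at any finite smoothness, the worst-case speedup is only a power of $\log n$. The cause is the limit on measurements per agent. Random and noisy links do not affect the order once (13) holds.

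Three questions remain. We have not tracked the dependence on $p$, which is at least exponential in our estimates. Without local constraints, a power of $\log n$ separates the bounds when $s>2$ and $n<k^{s-2+\delta}$. Finally, the results are worst-case, and populations with a smoother mean response may allow faster rates.

## Appendix A

**Proposition A1** ([17])**.** A Lipschitz map $\Psi:\mathbb R^p\to\mathbb R^p$ is differentiable almost everywhere. If it is bijective, then $\int g(\Psi(z))|\det\Psi'(z)|\,{\rm d}z=\int g(y)\,{\rm d}y$ for every integrable Borel function $g$.

**Proposition A2.** There is an even, smooth $\chi:\mathbb R^p\to[0,1]$, supported in $B$ and equal to $1$ near $0$, such that
$$\varphi(y)=(2\pi)^{-p}\int\chi(\omega)e^{\mathrm i\omega^{\rm T}y}\,{\rm d}\omega$$
satisfies $|\varphi(y)|\leqslant Ce^{-c\sqrt{\|y\|}}$. The function $\varphi$ is real, has integral one, and has vanishing moments of all positive orders.

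*Proof.* By [18, Section 1.4], there is such a cutoff whose derivatives of order $j$ are bounded by $C^{j+1}(j!)^2$, and it can be symmetrized. Integrating by parts $\lfloor c\sqrt{\|y\|}\rfloor$ times gives the decay. The moments of $\varphi$ are determined by the derivatives of $\chi$ at $0$. ∎

**Proposition A3** ([9,10,19])**.** Let $E_d(\Phi)$ be the uniform distance of a continuous function $\Phi$ on $[-t,t]$ from polynomials of degree at most $d$, where $d\geqslant1$.

(i) There are two probability measures on $[-t,t]$ with equal moments up to order $d$, whose integrals of $\Phi$ differ by $2E_d(\Phi)$.

(ii) (Bernstein) $E_d(|\cdot|)\geqslant ct/d$.

(iii) (de la Vallée Poussin) Suppose that $\Phi$ minus a polynomial of degree at most $d$ alternates in sign at $d+2$ increasing points, with absolute values at least $\epsilon$. Then $E_d(\Phi)\geqslant\epsilon$.

**Proposition A4** (cf. [10])**.** Let two probability measures on $[-A,A]$ have equal moments up to order $d$. Their convolutions with $N(0,1)$ are within total variation distance $(\sum_{j>d}A^{2j}/j!)^{1/2}$.

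*Proof.* The density of $N(t,1)$ relative to $N(0,1)$ is $\sum_jt^j\mathrm{He}_j/j!$, where the Hermite polynomials $\mathrm{He}_j$ are orthogonal with squared norms $j!$. The difference of the two relative densities therefore has squared $L^2$ norm at most $\sum_{j>d}4A^{2j}/j!$. The total variation distance is at most half of that $L^2$ norm. ∎
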